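\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Eava}{\mathcal E_{avail}}
\newcommand{\Eall}{\mathcal E_{all}}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Vsup}{\mathcal V^{\mathrm{sup}}}
\newcommand{\Vavg}{\mathcal V^{\mathrm{avg}}}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Iinf}{\mathcal I^{\mathrm{inf}}}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Sph}{\mathcal S^{d-1}}
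\newcommand{\err}{\mathrm{err}}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Sharp Rates for Out-of-Distribution Generalization\\ from Feature Variation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for out-of-distribution (OOD) generalization look for features whose
distribution changes little between training domains. Ye et al.\ (2021) justified this by
bounding the OOD error of a classifier on $d$ features by
$O(s(\Vcal)^{\alpha^2/(\alpha+d)^2})$. Here $\Vcal$ is the largest variation of a
one-dimensional projection of the features, $s$ is the expansion function, and $\alpha$
measures tail decay and smoothness. In this work we determine the true rate. Under the same
assumptions the error is $O(s(\Vcal)^{\alpha/(\alpha+d)})$, and for every $d\ge2$ and every
expansion function this rate is attained by classifiers that are optimal on the training
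domains. We also replace the worst projection by an $L^r$ average over projections and find
the sharp rate for every $1\le r\le\infty$. It has three regimes and no logarithmic
factors. Even the plain mean gives a better exponent than was known for the supremum. This
yields a model selection bound that needs only randomly sampled directions.
\end{abstract}

\tableofcontents

\section{Introduction}

A deployed classifier rarely sees data from exactly the distribution on which it was
trained. Out-of-distribution (OOD) generalization models this situation with two sets of
domains. The learner observes a set $\Eava$ and is judged by its worst performance on a
larger set $\Eall$. A common strategy is to learn features that behave alike on all
training domains, either by aligning their distributions \cite{ganin,coral} or by asking
for a common optimal predictor \cite{irm}.

Ye, Xie, Cai, Li, Li and Wang \cite{ye} gave this strategy a quantitative basis. They
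measure the \emph{variation} of a scalar feature across domains, and assume that its
variation on $\Eall$ is at most an \emph{expansion function} $s$ of its variation on
$\Eava$. Their main theorem concerns an arbitrary top classifier on a $d$-dimensional
representation $h$. Under a moment condition and a Fourier decay condition, both of order
$\alpha$, it states that
\begin{equation}\label{eq:old}
\err(f)\le O\Big(s\big(\Vsup(h,\Eava)\big)^{\frac{\alpha^2}{(\alpha+d)^2}}\Big),
\end{equation}
where $\Vsup$ is the largest variation of a linear combination of the features. Later
methods rely on this theorem \cite{hypo,mirage}, and we know of no improvement of it.

The bound leaves two questions open. The first is the exponent: the lower bound in
\cite{ye} is linear in $s(\Vsup)$ and uses a different distance, so it does not say
whether any loss with the dimension is necessary. The second is the supremum: computing
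$\Vsup$ means maximizing over a sphere of high dimension, and the selection rule of
\cite{ye} substitutes an average that \eqref{eq:old} does not cover. This paper determines
the exponent, both for the supremum and for averages over the sphere.

\paragraph{Contributions.}
\begin{itemize}
\item We improve the exponent in \eqref{eq:old} to $\alpha/(\alpha+d)$, with an explicit
constant and no additional assumption.
\item We prove a bound for every $L^r$ average over directions, with separate orders $a$
for the moment and $b$ for the Fourier decay. The exponent changes form at $r=1+(d-1)/b$
and at $r=2+d/b$. From the second value on, the average is as good as the supremum.
\item We prove matching lower bounds for all $a,b>0$, $d\ge2$, $1\le r\le\infty$ and all
expansion functions. They also match in the dependence on the regularity constants.
\end{itemize}

Sections~\ref{sec:pre} and~\ref{sec:frame} set up the problem. Section~\ref{sec:bound}
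states the bounds, and Section~\ref{sec:select} applies them to model selection.
Section~\ref{sec:related} discusses related work, including the results on sliced
Wasserstein distances from which we borrow ideas. Section~\ref{sec:conc} concludes, and
the appendix contains the proofs.

\section{Preliminary}\label{sec:pre}

We use the setting of \cite{ye}. Each domain $e\in\Eall\supseteq\Eava$ gives a random pair
$(X^e,Y^e)$, with $Y^e$ uniform on a set $\mathcal Y$ of $K$ labels. A classifier has the
form $f=g\circ h$, where $h:\mathcal X\to\R^d$ and $g$ is measurable. We take $d\ge2$,
since for $d=1$ the variation already controls the whole law of $h$. The loss $\ell$ has
values in $[0,C]$, and
\[
\Lcal(\Ecal,f)=\sup_{e\in\Ecal}\Ebb\,\ell(f(X^e),Y^e),\qquad
\err(f)=\Lcal(\Eall,f)-\Lcal(\Eava,f).
\]
We write $p_{e,y}$ for the density of $h(X^e)$ given $Y^e=y$, and $\Pbb(\phi^e|y)$ for the
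conditional law of a scalar feature $\phi(X^e)$. The distance $\rho$ is total variation,
so $\rho(p,p')=\frac12\|p-p'\|_1$. As the proof of \eqref{eq:old} also requires, the
feature space $\Phi$ contains $\beta^\top h$ for every $\beta$ in the unit sphere $\Sph$.

Let $\mu$ be the uniform probability measure on $\Sph$ and $\omega_d$ the volume of the
unit ball. For $F\in L^1(\R^d)$ put $\hat F(t)=\int e^{i\langle t,x\rangle}F(x)\dd x$. The
Radon transform $\Rcal_\beta F$ is the density of the image of $F\dd x$ under
$x\mapsto\beta^\top x$. It satisfies
\begin{equation}\label{eq:slice}
\widehat{\Rcal_\beta F}(\xi)=\hat F(\xi\beta),\qquad
|\hat F(\xi\beta)|\le\|\Rcal_\beta F\|_1\le\|F\|_1\qquad(\xi\in\R).
\end{equation}

\section{Framework of OOD Generalization with Averaged Variation}\label{sec:frame}

The first two definitions are due to \cite{ye}.

\begin{definition}[Variation and Informativeness]
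For a feature $\phi$ and a domain set $\Ecal$,
\begin{align*}
\Vcal(\phi,\Ecal)&=\max_{y}\sup_{e,e'\in\Ecal}\rho\big(\Pbb(\phi^e|y),\Pbb(\phi^{e'}|y)\big),\\
\Ical(\phi,\Ecal)&=\frac1{K(K-1)}\sum_{y\ne y'}\inf_{e\in\Ecal}
\rho\big(\Pbb(\phi^e|y),\Pbb(\phi^e|y')\big).
\end{align*}
Further, $\Vsup(h,\Ecal)=\sup_{\beta\in\Sph}\Vcal(\beta^\top h,\Ecal)$ and
$\Iinf(h,\Ecal)=\inf_{\beta\in\Sph}\Ical(\beta^\top h,\Ecal)$.
\end{definition}

\begin{definition}[Expansion Function and Learnability]
An expansion function is a nondecreasing $s:[0,\infty)\to[0,\infty]$ with $s(x)\ge x$ and
$s(0^+)=s(0)=0$. The problem $(\Eava,\Eall)$ is $(s,\delta)$-learnable if
$\Vcal(\phi,\Eall)\le s(\Vcal(\phi,\Eava))$ for all $\phi\in\Phi$ with
$\Ical(\phi,\Eava)\ge\delta$.
\end{definition}

Our bounds use averages over directions in place of the supremum.

\begin{definition}[Averaged Variation]
For $1\le r\le\infty$, let
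\[
\sigma_r=\Big\|\,\beta\mapsto\min\big\{1,\,s\big(\Vcal(\beta^\top h,\Eava)\big)\big\}\Big\|_{L^r(\mu)},
\qquad
\Vavg(h,\Eava)=\int\Vcal(\beta^\top h,\Eava)\dd\mu(\beta).
\]
\end{definition}

These are well defined: testing total variation against bounded continuous functions shows
that $\Vcal(\beta^\top h,\Eava)$ is lower semicontinuous in $\beta$. Monotonicity and
Jensen's inequality give
\begin{equation}\label{eq:sigma}
\sigma_r\le s\big(\Vsup(h,\Eava)\big),\qquad\text{and}\qquad
\sigma_1\le s\big(\Vavg(h,\Eava)\big)\ \text{ if $s$ is concave.}
\end{equation}

\paragraph{Regularity conditions.} For $a,b,M_1,M_2>0$ we consider the conditions
\begin{align}
\int_{\R^d}p_{e,y}(x)\,|x|^a\dd x&\le M_1\qquad\text{for all }y,\label{eq:mom}\\
\int_{\R^d}|\hat p_{e,y}(t)|\,|t|^b\dd t&\le M_2\qquad\text{for all }y.\label{eq:four}
\end{align}
The bound \eqref{eq:old} assumes both in every domain, with $a=b=\alpha$. Rescaling $h$
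changes $M_1$ and $M_2$, but preserves all variations and the product
\[
\Lambda=M_1^{(b+d)/a}M_2 .
\]

\section{Generalization Bound}\label{sec:bound}

Put $r_1=1+\frac{d-1}{b}$ and $r_2=2+\frac db$, and define
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
\dfrac{d-1}{rb}, & 1\le r\le r_1,\\[2ex]
\dfrac{r+d-2}{r(b+1)}, & r_1\le r\le r_2,\\[2ex]
\dfrac{d}{2b+d}, & r_2\le r\le\infty,
\end{cases}
\qquad\qquad
\theta=\frac{a}{a+\kappa\,(a+b+d)}.
\end{equation}
The formulas for $\kappa$ agree at $r_1$ and at $r_2$. When $d=2$ the last two coincide.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $f=g\circ h$ be any classifier. Suppose that \eqref{eq:four} holds for every
$e\in\Eall$, that \eqref{eq:mom} holds for at least one $e\in\Eava$, and that
$(\Eava,\Eall)$ is $\big(s,\Iinf(h,\Eava)\big)$-learnable. Then for every
$1\le r\le\infty$,
\[
\err(f)\le C_*\,C\,\big(\Lambda^{\kappa}\sigma_r\big)^{\theta}.
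\]
Here $C_*$ depends only on $d$, and one may take $C_*=3$ when $r\ge r_2$.
\end{theorem}

Taking $a=b=\alpha$ and $r=\infty$ or $r=1$, and using \eqref{eq:sigma}, we obtain a direct
comparison with \eqref{eq:old}.

\begin{corollary}[Equal Orders]\label{cor:alpha}
Under the assumptions of Theorem~\ref{thm:main} with $a=b=\alpha$, and in particular under
those of \cite[Theorem 4.1]{ye},
\begin{equation}\label{eq:new}
\err(f)\le 3C\,M_1^{\frac{d}{2\alpha+d}}M_2^{\frac{\alpha d}{(2\alpha+d)(\alpha+d)}}\;
s\big(\Vsup(h,\Eava)\big)^{\frac{\alpha}{\alpha+d}}.
\end{equation}
If $s$ is concave, then also
\begin{equation}\label{eq:avg}
\err(f)\le O\Big(s\big(\Vavg(h,\Eava)\big)^{\frac{\alpha^2}{(\alpha+d)^2-(2\alpha+d)}}\Big),
\end{equation}
where $O(\cdot)$ depends on $d,C,\alpha,M_1,M_2$.
\end{corollary}

\paragraph{Discussion.} The exponent in \eqref{eq:new} is the square root of the one in
\eqref{eq:old}. For $\alpha=d$ it is $1/2$ instead of $1/4$, and for fixed $\alpha$ it
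decays like $1/d$ instead of $1/d^2$. The bound \eqref{eq:avg} improves on \eqref{eq:old}
in two ways at once, since it raises a smaller quantity to a larger power.

Separating the two orders shows that they play different roles. For $r\ge r_2$,
\[
\theta=\frac{2a}{2a+d}\cdot\frac{2b+d}{2b+2d}.
\]
The second factor always exceeds $1/2$. So any positive order of smoothness gives at least
half of the exponent that an arbitrarily high order would give, and the decay of $\theta$
with $d$ comes from the tails. Some smoothness is needed, because in general projections
can be uniformly close in total variation while the joint laws are far apart
\cite{zaitsev}.

\paragraph{Proof Sketch of Theorem~\ref{thm:main}.}
Let $F$ be the difference of the densities of one class in two domains, and let
$v(\beta)=\|\Rcal_\beta F\|_1$.

{\bf Step 1.} As in \cite{ye}, the moment condition reduces the problem to bounding the
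$L^1$ norm of $F$ on a ball. Learnability gives $\|v\|_{L^r(\mu)}\le2\sigma_r$.

{\bf Step 2.} The proof of \eqref{eq:old} bounds $F$ pointwise, and uses $v$ only at low
frequencies. We use $|\hat F(t)|\le v(t/|t|)$ at high frequencies too. In
$\int|\hat F|^2$, one factor is bounded by the variation and the other is integrated by
\eqref{eq:four}. With Plancherel's theorem this gives \eqref{eq:new}.

{\bf Step 3.} For finite $r$, a few directions may have large variation. We therefore let
the frequency cutoff in direction $\beta$ grow as a power of $v(\beta)$. Below the cutoff
we use either Plancherel's theorem or Radon inversion in $L^1$. Above it we use the
Hausdorff--Young inequality. No sum over scales occurs, so no logarithm is lost, even at
$r_1$ and $r_2$.

\medskip
We next show that Theorem~\ref{thm:main} is sharp. Call a classifier \emph{optimal} if it
minimizes $\Lcal(\Eava,\cdot)$ among all measurable classifiers.

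\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge2$, $a,b>0$ and $1\le r\le\infty$. There are $c,\Lambda_0>0$, depending only on
these parameters, with the following property. Let $s$ be any expansion function and let
$M_1,M_2$ satisfy $\Lambda\ge\Lambda_0$. For every sufficiently small $\varepsilon>0$
there is a binary problem on $\R^d$, with $0$-$1$ loss, $h(x)=x$, two available domains
and two unseen domains, such that:
\begin{enumerate}
\item[(i)] the problem is $(s,0)$-learnable under the linear feature space, and
\eqref{eq:mom} and \eqref{eq:four} hold in all four domains;
\item[(ii)] $\Vsup(h,\Eava)=\varepsilon$, $\Iinf(h,\Eava)\ge c$ and
$0<\sigma_r\le s(\varepsilon)$, with $\sigma_r=s(\varepsilon)$ if $r\ge r_2$;
\item[(iii)] an optimal classifier exists, and every optimal classifier $f$ satisfies
\[
\err(f)\ge c\,\big(\Lambda^\kappa\sigma_r\big)^\theta .
\]
\end{enumerate}
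\end{theorem}

An $(s,0)$-learnable problem is $(s,\delta)$-learnable for all $\delta$, so these problems
satisfy the assumptions of Theorem~\ref{thm:main}. Since $\sigma_r\to0$ as
$\varepsilon\to0$, the exponent $\theta$ cannot be increased for any expansion function.
Since $c$ does not depend on $\Lambda$, the factor $\Lambda^{\kappa\theta}$ has the right
order too. In particular, \eqref{eq:new} is optimal up to a factor depending on $\alpha$
and $d$ whenever $\Lambda\ge\Lambda_0$. For $s(x)=kx$ with $k>1$, the rate remains sharp
when $\Phi$ consists of all measurable features (Remark~\ref{rem:all}).

\section{Random Directions as a Model Selection Criterion}\label{sec:select}

Model selection is a central difficulty in OOD generalization \cite{gulrajani}. The rule of
\cite{ye} penalizes validation accuracy by the mean variation of the $d$ coordinates of
$h$. Coordinate marginals do not determine a joint law, so that mean cannot bound the
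error in general. A mean over random directions can.

\begin{corollary}[Random Directions]\label{cor:random}
Let $1\le r<\infty$ and $0<\gamma<1$. Let $\mathcal M$ be a fixed finite set of models, each
satisfying the assumptions of Theorem~\ref{thm:main}. Draw $\beta_1,\dots,\beta_n$
independently from $\mu$, and for $f=g\circ h\in\mathcal M$ put
\[
T_f=\frac1n\sum_{i=1}^n\min\big\{1,s\big(\Vcal(\beta_i^\top h,\Eava)\big)\big\}^r .
\]
With probability at least $1-\gamma$, every $f\in\mathcal M$ satisfies
\[
\Lcal(\Eall,f)\le\Lcal(\Eava,f)+C_*C\,\Lambda^{\kappa\theta}
\Big(2T_f+\frac{2\log(|\mathcal M|/\gamma)}{n}\Big)^{\theta/r}.
\]
\end{corollary}

Minimizing the right-hand side is a selection rule that involves no optimization over the
sphere. Like \eqref{eq:old}, it is a population statement that depends on $s$ and on the
regularity constants. We have not evaluated it experimentally.

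\section{More Related Works}\label{sec:related}

Recovering a law from its projections is the subject of quantitative Cram\'er--Wold
theorems, which go back at least to Hahn and Quinto \cite{hq}. Recent work concerns
Wasserstein distances. Bobkov and G\"otze \cite{bg} bound $W_1$ by a power of its
max-sliced version under a moment condition, and Niles-Weed and Shkrob \cite{nws} show that
their exponent $2/(d+2)$ on a ball is optimal. Carlier, Figalli, M\'erigot and Wang
\cite{cfmw} find the sharp exponent for the sliced $W_1$ distance. Zighem \cite{zighem}
treats $W_p$ on a ball for all finite $p$ and all $L^r$ averages, and Cholaquidis
\cite{chol} treats restricted sets of directions. Wasserstein distances do not by
themselves control the loss of an arbitrary top classifier, which calls for total
variation. The thresholds $r_1$ and $r_2$ come from the interaction of the average with
\eqref{eq:four}, and do not appear in those comparisons.

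Several ingredients of our proofs have precedents there. Truncation followed by
Plancherel's theorem is the method of \cite{bg}. Decomposition into ridge functions is
used in \cite{cfmw,zighem}, and \cite{zighem} combines it with an $L^2$ estimate at a fixed
scale. Superposing randomly shifted perturbations along a packing of directions is the
idea behind the example of \cite{nws}. The three geometries in our lower bound correspond
to the three oscillating phases of \cite[Section 4]{zighem}. We add the
direction-dependent cutoff, examples that meet \eqref{eq:four} at the extremal rate, and a
perturbation with exactly prescribed projections that realizes any expansion function.

\section{Conclusion}\label{sec:conc}

We have determined how well the variation of one-dimensional features controls OOD error
in the framework of \cite{ye}. The sharp exponent for the worst direction is
$\alpha/(\alpha+d)$, and \eqref{eq:kappa} gives the sharp exponent for every $L^r$
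average. The remaining loss with the dimension occurs even for optimal classifiers on
informative features. Faster rates therefore need further assumptions, such as the linear
top model and decomposable loss of \cite[Theorem 4.2]{ye}.

\section{Appendix: Proofs}

Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes
outside $[-2,2]$.

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection $\lesssim$ hides factors that depend only on $d$. For $F\in L^1(\R^d)$
we write $v(\beta)=\|\Rcal_\beta F\|_1$, which is an even bounded Borel function. A function
on the sphere is evaluated at $t\ne0$ through $t/|t|$. Thus \eqref{eq:slice} reads
$|\hat F|\le v$.

\begin{lemma}[Direction-dependent cutoff]\label{lem:split}
Let $F,\hat F\in L^1(\R^d)$, let $L:\Sph\to[0,\infty)$ be even, bounded and Borel, and let
$1\le q\le2$. Then
\[
\int_{|x|\le1}|F|\dd x\lesssim\int vL^{d-1}\dd\mu+\Big(\int_{|t|>L}|\hat F|^q\dd t\Big)^{1/q}.
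\]
\end{lemma}

\begin{proof}
Let $F_1$ be the inverse Fourier transform of $\chi(|t|/L)\hat F(t)$, where the multiplier
is taken to be $0$ if $L=0$. The transform of $F-F_1$ is bounded in modulus by
$|\hat F|\mathbf 1_{\{|t|>L\}}$. By H\"older's inequality on the ball and the
Hausdorff--Young inequality, $\int_{|x|\le1}|F-F_1|$ is at most a constant times the second
term.

For $l>0$ define $\Gamma_l:\R\to\R$ by $\hat\Gamma_l(\xi)=|\xi|^{d-1}\chi(\xi/l)$, and put
$\Gamma_0=0$. The function $\hat\Gamma_1$ is Lipschitz with compact support. Hence
$(1+|z|)\Gamma_1(z)\in L^2(\R)$, and so $\Gamma_1\in L^1(\R)$. By scaling,
$\|\Gamma_l\|_1=l^{d-1}\|\Gamma_1\|_1$. Write the inversion integral in polar coordinates
$t=\xi\beta$, $\xi\in\R$. Since $L$ is even, \eqref{eq:slice} gives
\[
F_1(x)=\frac{d\,\omega_d}{2(2\pi)^{d-1}}\int\big(\Gamma_{L(\beta)}*\Rcal_\beta F\big)(\beta^\top x)\dd\mu(\beta).
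\]
Every $u\in L^1(\R)$ satisfies $\int_{|x|\le1}|u(\beta^\top x)|\dd x\le\omega_{d-1}\|u\|_1$.
Young's inequality now gives $\int_{|x|\le1}|F_1|\lesssim\int vL^{d-1}\dd\mu$.
\end{proof}

\begin{lemma}[Stability on a ball]\label{lem:local}
Let $F\in L^1(\R^d)$ and $\varepsilon,B>0$ satisfy $\|v\|_{L^r(\mu)}\le\varepsilon$ and
$\int|\hat F||t|^b\dd t\le B$. Then
\[
\int_{|x|\le1}|F|\dd x\le C'\,(\varepsilon B^\kappa)^{1/(1+\kappa)},
\]
where $C'$ depends only on $d$, and $C'=1$ if $r\ge r_2$.
\end{lemma}

\begin{proof}
Since $\hat F$ is bounded, the hypothesis gives $\hat F\in L^1\cap L^2$. For parameters
$\tau,N>0$ put $L_0=N(v/\tau)^{1/b}$. Where $|t|>L_0$ we have
$|\hat F|\le v\le\tau(|t|/N)^b$, so
\begin{equation}\label{eq:high}
\int_{|t|>L_0}|\hat F|^2\dd t\le\tau N^{-b}B .
\end{equation}
For a Borel set $U\subseteq\Sph$, polar coordinates give
\begin{equation}\label{eq:low}
\int_{|t|\le L_0,\ t/|t|\in U}|\hat F|^2\dd t\le\omega_d\int_Uv^2L_0^d\dd\mu
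=\omega_d\tau^2N^d\int_U(v/\tau)^{r_2}\dd\mu .
\end{equation}

\emph{Case $r\ge r_2$.} Take $\tau=\varepsilon$, define $N$ by $B=\varepsilon N^{b+d}$, and
let $U=\Sph$. As $\|v\|_{L^{r_2}(\mu)}\le\varepsilon$, adding \eqref{eq:high} and
\eqref{eq:low} gives $\|\hat F\|_2^2\le(1+\omega_d)\varepsilon^2N^d$. By Cauchy--Schwarz,
Plancherel and $\omega_d\le2^d$,
\[
\int_{|x|\le1}|F|\le\Big(\frac{\omega_d(1+\omega_d)}{(2\pi)^d}\Big)^{1/2}\varepsilon N^{d/2}
\le\varepsilon\,(B/\varepsilon)^{\frac d{2b+2d}}.
\]
This is the claim, since $\kappa/(1+\kappa)=d/(2b+2d)$.

\emph{Case $r_1\le r<r_2$.} Choose $\tau,N>0$ with $(\varepsilon/\tau)^r=N^{2-d}$ and
$B=\tau N^{b+2}$. Apply Lemma~\ref{lem:split} with $q=2$ and
$L=L_0\mathbf 1_{\{v>\tau\}}$. Since $r_1\le r$,
\[
\int vL^{d-1}\dd\mu=\tau N^{d-1}\int_{v>\tau}(v/\tau)^{r_1}\dd\mu
\le\tau N^{d-1}(\varepsilon/\tau)^r=\tau N .
\]
The set $\{|t|>L\}$ is contained in $\{|t|>L_0\}\cup\{|t|\le L_0,\ v\le\tau\}$. Since
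$r\le r_2$, \eqref{eq:high} and \eqref{eq:low} with $U=\{v\le\tau\}$ give
\[
\int_{|t|>L}|\hat F|^2\le\tau N^{-b}B+\omega_d\tau^2N^d(\varepsilon/\tau)^r=(1+\omega_d)(\tau N)^2 .
\]
Thus $\int_{|x|\le1}|F|\lesssim\tau N$. Finally,
$\tau N/\varepsilon=N^{1+(d-2)/r}=(B/(\tau N))^\kappa$, which says that
$(\tau N)^{1+\kappa}=\varepsilon B^\kappa$.

\emph{Case $1\le r<r_1$.} Choose $\tau,N>0$ with $(\varepsilon/\tau)^r=N^{1-d}$ and
$B=\tau N^b$. Apply Lemma~\ref{lem:split} with
\[
q=1+\frac{b(r-1)}{d-1}\in[1,2),\qquad L=N(v/\tau)^{\frac{r-1}{d-1}},
\]
where $L=N$ if $r=1$. Then
$\int vL^{d-1}\dd\mu\le\tau N^{d-1}(\varepsilon/\tau)^r=\tau$. Where $|t|>L$ we have
\[
|\hat F|^{q-1}\le v^{q-1}=\tau^{q-1}(L/N)^b\le\tau^{q-1}(|t|/N)^b,
\]
so $\int_{|t|>L}|\hat F|^q\le\tau^{q-1}N^{-b}B=\tau^q$. Thus
$\int_{|x|\le1}|F|\lesssim\tau$. Finally, $\tau/\varepsilon=N^{(d-1)/r}=(B/\tau)^\kappa$,
which says that $\tau^{1+\kappa}=\varepsilon B^\kappa$.
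\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $e\in\Eava$ satisfy \eqref{eq:mom}. Fix $e'\in\Eall$, a label $y$ and a number
$\sigma>\sigma_r$, and put $F=p_{e,y}-p_{e',y}$. Each feature $\beta^\top h$ has
informativeness at least $\Iinf(h,\Eava)$, so learnability gives
\[
\tfrac12v(\beta)\le\Vcal(\beta^\top h,\Eall)\le\min\big\{1,s\big(\Vcal(\beta^\top h,\Eava)\big)\big\}.
\]
Hence $\|v\|_{L^r(\mu)}\le2\sigma$. Set $\Delta=(\Lambda^\kappa\sigma)^\theta$ and
$R=(M_1/\Delta)^{1/a}$. The function $x\mapsto R^dF(Rx)$ has the same $v$ as $F$, and it
satisfies the hypothesis of Lemma~\ref{lem:local} with $\varepsilon=2\sigma$ and
$B=2M_2R^{b+d}=2\Lambda\Delta^{-(b+d)/a}$. Since $1/\theta=1+\kappa+\kappa(b+d)/a$,
\[
\int_{|x|\le R}|F|\le2C'\big(\sigma\Lambda^\kappa\Delta^{-\kappa(b+d)/a}\big)^{1/(1+\kappa)}=2C'\Delta .
\]
The positive part $F_+$ is at most $p_{e,y}$, so Markov's inequality gives
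\[
\rho(p_{e,y},p_{e',y})=\int F_+\le\int_{|x|\le R}|F|+M_1R^{-a}\le(2C'+1)\Delta .
\]
The loss has values in $[0,C]$, and the label distribution is the same in $e$ and $e'$. So
the expected loss in $e'$ exceeds that in $e$ by at most $(2C'+1)C\Delta$. The expected loss
in $e$ is at most $\Lcal(\Eava,f)$. Take the supremum over $e'$ and let
$\sigma\downarrow\sigma_r$. This proves the theorem with $C_*=2C'+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection all constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$,
depend only on $a,b,d,r$. Put
\[
(j,\nu)=\begin{cases}(1,0),&r<r_1,\\(2,1),&r_1\le r<r_2,\\(d,d/2),&r\ge r_2.\end{cases}
\]
In each case \eqref{eq:kappa} gives
\begin{equation}\label{eq:knu}
\kappa\,(b+\nu)=\nu+(d-j)/r .
\end{equation}
We need two perturbations. The first, $D$, oscillates at frequency $N$ in $j$ coordinates.
It is large in $L^1$ but hard to see in projections, and it will carry the shift to the
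unseen domains. The second, $H$, will fix the variation between the available domains.

\begin{lemma}[Two perturbations]\label{lem:pert}
There are constants $c_0,c_1,c_2\in(0,1)$ such that for every real $N\ge2$ there exist a
probability density $P$, real functions $D,H$ on $\R^d$ with $\int D=\int H=0$, and a
continuous $A:\Sph\to[0,1]$, satisfying:
\begin{enumerate}
\item[(a)] $|D|\le P$, $|H|\le P$, $\int P|x|^a\dd x\lesssim1$ and $\|P\|_2\lesssim1$;
\item[(b)] $\int(|\hat P|+|\hat D|+|\hat H|)\,|t|^b\dd t\lesssim N^{b+\nu}$;
\item[(c)] $\|D\|_1\ge c_0$ and $\|H\|_1\le c_0/8$;
\item[(d)] $\|\Rcal_\beta H\|_1=c_1N^{-\nu}A(\beta)$ and
$c_2\|\Rcal_\beta D\|_1\le c_1N^{-\nu}\mathbf 1_{\{A(\beta)=1\}}$ for every $\beta$;
\item[(e)] $0<\mu(A=1)\le\mu(A>0)\lesssim N^{j-d}$, and $A\equiv1$ if $j=d$.
\end{enumerate}
\end{lemma}

We first deduce the theorem, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
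\textbf{The domains.} Let $\mathcal Y=\{+1,-1\}$. Fix smooth radial probability densities
$\varphi_+$, supported in $\{|x|\le1\}$, and $\varphi_-$, supported in $\{2\le|x|\le3\}$.
For $m\in(0,1)$ put $R=m^{-1/a}$, and write $F_R(x)=R^{-d}F(x/R)$. For $u,\eta\in[0,1]$,
the domain $(u,\eta)$ has class densities
\[
p_+=(1-m)\varphi_++m\,(P+uD)_R,\qquad p_-=(1-m)\varphi_-+m\,(P+\eta H)_R .
\]
By (a) these are probability densities in $L^2$. Put $\lambda=1+(b+d)/a$, so that
$1/\theta=1+\kappa\lambda$. By (a) and (b) there are constants $C_1,C_2$ with
\[
\int p_\pm|x|^a\dd x\le C_1,\qquad
\int|\hat p_\pm||t|^b\dd t\le C_2\big(1+m^\lambda N^{b+\nu}\big).
\]
Let $\Lambda_0=2C_2C_1^{(b+d)/a}$. For small $\varepsilon$ we have
$0<\varepsilon\le s(\varepsilon)<1$. Determine $m$ and $N$ by
\begin{equation}\label{eq:mN}
\tfrac12c_1mN^{-\nu}=s(\varepsilon),\qquad m^\lambda N^{b+\nu}=\Lambda/\Lambda_0 .
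\end{equation}
Eliminating $m$ gives $(2s(\varepsilon)/c_1)^\lambda N^{\lambda\nu+b+\nu}=\Lambda/\Lambda_0$.
So there is a unique positive solution, and $N\to\infty$, $m\to0$ and $R\to\infty$ as
$\varepsilon\to0$. With $\eta_0=\varepsilon/s(\varepsilon)\in(0,1]$, set
\[
\Eava=\{1\}\times\{0,\eta_0\},\qquad\Eall=\{1,1-c_2\}\times\{0,\eta_0\}.
\]
Since $\Lambda\ge\Lambda_0$, conditions \eqref{eq:mom} and \eqref{eq:four} hold with
constants $C_1$ and $\Lambda C_1^{-(b+d)/a}$. Multiplying the input by $(M_1/C_1)^{1/a}$
turns these into $M_1$ and $M_2$. This dilation affects none of the other assertions, so we
verify them before dilating.

\textbf{Learnability.} Rescaling a feature does not change its variation, so it suffices
to consider unit vectors $\beta$. Only $p_+$ depends on $u$, and only $p_-$ depends on
$\eta$. By (d) and \eqref{eq:mN},
\[
\Vcal(\beta^\top h,\Eava)=\varepsilon A(\beta),\qquad
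\Vcal(\beta^\top h,\Eall)\le\max\big\{\varepsilon A(\beta),\,s(\varepsilon)\mathbf 1_{\{A(\beta)=1\}}\big\}
\le s\big(\varepsilon A(\beta)\big).
\]
This proves (i). With (e), it also gives the claims in (ii) about $\Vsup$ and $\sigma_r$.
The event $\{|\beta^\top x|>1\}$ has probability $0$ under $\varphi_+$, and a probability
$c_3>0$ independent of $\beta$ under $\varphi_-$. Hence
$\Iinf(h,\Eava)\ge(1-m)c_3-m\ge c_3/2$ for small $\varepsilon$, which completes (ii).
Moreover, (e), \eqref{eq:knu} and \eqref{eq:mN} give
\begin{equation}\label{eq:sigm}
\sigma_r\lesssim mN^{-\nu-(d-j)/r}=mN^{-\kappa(b+\nu)}=m^{1/\theta}(\Lambda_0/\Lambda)^\kappa .
\end{equation}
So $m\gtrsim(\Lambda^\kappa\sigma_r)^\theta$, and it remains to show that optimal
classifiers exist and have $\err(f)\gtrsim m$.

\textbf{Optimal classifier.} Identify a classifier with its prediction
$f:\R^d\to\{\pm1\}$. Its loss in a domain is
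\begin{equation}\label{eq:loss}
\frac12-\frac14\int f\,(p_+-p_-)\dd x .
\end{equation}
By Lyapunov's convexity theorem, the range of a finite nonatomic $\R^2$-valued measure is
compact. So the attainable pairs of losses in the two available domains form a compact set,
and an optimal classifier exists.

Let $f$ be optimal, and let $\Omega=\{x:|x|>3,\ |D_R(x)|>|H_R(x)|\}$. On $\Omega$, in both
available domains, $p_+-p_-=m(D_R-\eta H_R)$ is nonzero and has the sign of $D_R$. Hence
$f=\operatorname{sign}D_R$ almost everywhere on $\Omega$, for otherwise changing $f$ on
$\Omega$ would strictly lower both losses. By (c),
\begin{equation}\label{eq:corr}
\int fD_R\ge\|D\|_1-2\int_{\Omega^c}|D_R|
\ge c_0-2\|H\|_1-2\int_{|x|\le3/R}|D|\ge\frac{c_0}2
\end{equation}
for small $\varepsilon$, because the last integral is $\lesssim R^{-d/2}$ by (a). By
\eqref{eq:loss} and \eqref{eq:corr}, the loss in $(1-c_2,\eta)$ exceeds the loss in
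$(1,\eta)$ by at least $c_0c_2m/8$, for both values of $\eta$. Therefore
$\err(f)\ge c_0c_2m/8$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Let $\Pi$ be the orthogonal projection onto the last $d-j$ coordinates, with $\Pi=0$ if
$j=d$. Put $A(\beta)=\chi(N|\Pi\beta|/2)$. Then $A=1$ where $|\Pi\beta|\le2/N$ and $A=0$
where $|\Pi\beta|\ge4/N$, which gives (e).

Fix a Schwartz probability density $W$ with $\hat W$ supported in the unit ball. For
example, take the normalized square of a nonzero real Schwartz function whose transform is
supported in the ball of radius $1/2$. As $W$ is real analytic, it is positive almost
everywhere. For a unit vector $\beta'$ define the tube
\[
T(\beta')=\{\xi\beta'+z:\ N\le|\xi|\le2N,\ |z|\le1\}.
\]
It does not contain $0$. The inequality $\big|\frac t{|t|}-\frac{t'}{|t'|}\big|\le2|t-t'|/|t'|$
shows that
\begin{equation}\label{eq:tube}
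\R\beta\cap T(\beta')\ne\emptyset\quad\Longrightarrow\quad\min_\pm|\beta\pm\beta'|\le2/N .
\end{equation}

\textbf{Step 1: an oscillating function.} We construct a bounded real function $G$ with
three properties:
\begin{enumerate}
\item[(G1)] $\int W|G|\gtrsim1$ and $\int WG^4\lesssim1$;
\item[(G2)] the transforms of $W$, $WG$ and $WG^2$ are supported in a subset of
$\{|t|\le5N\}$ of volume $\lesssim N^{2\nu}$;
\item[(G3)] $\int WG=0$ and
$\|\Rcal_\beta(WG)\|_1\lesssim N^{-\nu}\mathbf 1_{\{|\Pi\beta|\le2/N\}}$.
\end{enumerate}

If $j=1$, take $G(x)=\cos(Nx_1)$, and let $e_1$ be the first coordinate vector. Then
$|G|\le1$, and $\int WG^2=1/2$ because $\hat W(\pm2Ne_1)=0$. This gives (G1). The transforms
in (G2) are supported in the unit balls about $0$, $\pm Ne_1$ and $\pm2Ne_1$. The transform
of $WG$ is supported in $T(e_1)$, so (G3) follows from \eqref{eq:slice} and
\eqref{eq:tube}.

Now let $j\ge2$, so that $\nu=j/2$. Choose a maximal family of unit vectors
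$\beta_1,\dots,\beta_n\in\ker\Pi$ with $|\beta_i\pm\beta_l|>4/N$ for $i\ne l$. Comparing
volumes on the unit sphere of $\ker\Pi$ gives $n\asymp N^{j-1}$. Fix a nonzero real Schwartz
function $\psi$ on $\R$ with $\hat\psi$ supported in $\{1\le|\xi|\le2\}$. Take independent
uniform signs $S_i$ and independent uniform shifts $U_i\in[-1,1]$, and put
\[
G=N^{1-j/2}\sum_{i=1}^nS_i\psi_i,\qquad\psi_i(x)=\psi\big(N(\beta_i^\top x-U_i)\big).
\]

Properties (G2) and (G3) hold for every realization. Indeed, the Fourier transform of $G$
is a finite measure on the $j$-dimensional disc of radius $2N$ in $\ker\Pi$. So the
transforms in (G2) are supported within distance $1$ of the disc of radius $4N$, a set of
volume $\lesssim N^j$. Next, the transform of $W\psi_i$ is supported in $T(\beta_i)$, so
$\int WG=0$. By \eqref{eq:tube} and the separation of the $\beta_i$, the line $\R\beta$
meets at most one of these tubes, and it meets none if $|\Pi\beta|>2/N$. By
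\eqref{eq:slice}, $\Rcal_\beta(W\psi_i)=0$ unless the line meets $T(\beta_i)$. Also
\[
\|\Rcal_\beta(W\psi_i)\|_1\le\|W\psi_i\|_1\le\|\Rcal_{\beta_i}W\|_\infty\|\psi\|_1/N\lesssim1/N .
\]
This proves (G3).

We choose the realization to obtain (G1). For all $x$ and $k\in\{2,4\}$ we have
$\Ebb\,\psi_i(x)^k\le\|\psi\|_k^k/(2N)$. Independence and the symmetry of the signs give
\[
\Ebb\,G(x)^4\lesssim N^{4-2j}\big((n/N)^2+n/N\big)\lesssim1+N^{2-j}\lesssim1 .
\]
For $|x|\le1/2$ we have $\Ebb\,\psi_i(x)^2\ge\frac1{2N}\int_{-1}^1\psi^2$, and this integral
is positive because $\psi$ is analytic. Hence $\Ebb\,G(x)^2\gtrsim1$ for such $x$. Write
$I_k=\int W|G|^k$. We have shown that $\Ebb I_2\ge2c_4$ and $\Ebb I_4\le C_4$ for some
positive constants. So $\Ebb[I_2-(c_4/C_4)I_4]\ge c_4$, and some realization satisfies
\[
I_2\ge c_4+(c_4/C_4)I_4 .
\]
Fix it. From $I_2\le I_4^{1/2}$ we get $I_4\le(C_4/c_4)^2$. H\"older's inequality gives
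$c_4\le I_2\le I_1^{2/3}I_4^{1/3}$, so $I_1\gtrsim1$. This proves (G1).

\textbf{Step 2: the functions $P$ and $D$.} Fix an integer $k>(a+d)/2$, and let $Q$ be the
probability density proportional to $(1+|x|^2)^{-k}$. It has a finite moment of order $a$.
All its derivatives are integrable, so $\hat Q$ decays faster than any power. Put
\[
Z=2+\int WG^2\asymp1,\qquad P=\frac{W(1+G^2)+Q}{Z},\qquad D=\frac{2WG}Z .
\]
Then $P$ is a probability density, $|D|\le P$ and $\int D=0$. By (G1), $\|D\|_1\ge c_0$ for a
constant $c_0\in(0,1)$. Again by (G1),
\[
\|W(1+G^2)\|_2^2\le\|W\|_\infty\int W(1+G^2)^2\lesssim1,
\]
\[
\Big(\int W(1+G^2)|x|^a\Big)^2\le\int W|x|^{2a}\int W(1+G^2)^2\lesssim1 .
\]
This gives (a) for $P$ and $D$. Cauchy--Schwarz on the set in (G2), followed by
Plancherel's theorem, gives (b) for $P$ and $D$.

\textbf{Step 3: the function $H$.} Fix a nonzero real $\zeta\in C_c^\infty((0,1))$. Define
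a real Schwartz function $H_0$ by
\[
\hat H_0(t)=N^{-\nu}A(t/|t|)\,\zeta(|t|-N'),\qquad
N'=\begin{cases}N,&j<d,\\0,&j=d.\end{cases}
\]
Then $\int H_0=\hat H_0(0)=0$. We claim that $\hat H_0$ and its partial derivatives of order
at most $2k$ have $L^1$ norm $\lesssim1$. If $j=d$ this is clear, because $\hat H_0$ is
$N^{-\nu}$ times a fixed function. If $j<d$, then $j\in\{1,2\}$ and $\nu=j-1$. The support
of $\hat H_0$ then lies in $\{N\le|t|\le N+1,\ |\Pi t|\le8\}$, which has volume
$\lesssim N^{j-1}=N^\nu$. On this set the maps $t\mapsto N\Pi t/|t|$ and $t\mapsto|t|$ have
derivatives of every positive order bounded uniformly in $N$, by homogeneity. The function
$z\mapsto\chi(|z|/2)$ is smooth with compact support, so the chain rule proves the claim.
It follows that
\[
|H_0|\lesssim Q,\qquad\int|\hat H_0||t|^b\dd t\lesssim N^b .
\]
By \eqref{eq:slice}, the transform of $\Rcal_\beta H_0$ is
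$N^{-\nu}A(\beta)\zeta(|\xi|-N')$. Hence $\|\Rcal_\beta H_0\|_1=z_NN^{-\nu}A(\beta)$, where
$z_N$ is the $L^1$ norm of the inverse transform of $\zeta(|\xi|-N')$. This number does not
depend on $\beta$, and $z_N\ge\|\zeta\|_\infty$.

Set $H=c_1H_0/z_N$, with the constant $c_1$ so small that $|H|\le Q/Z$ and
$\|H\|_1\le c_0/8$. This completes (a), (b) and (c), and gives the identity in (d). The
inequality in (d) follows from (G3) for a small enough constant $c_2$.
\end{proof}

\begin{remark}[Arbitrary feature spaces]\label{rem:all}
Let $s(x)=kx$ with $k>1$. Keep $m$ and $N$ from \eqref{eq:mN}, but take the available
domains $(1,0)$ and $(1-1/k,0)$ and the single unseen domain $(0,0)$. All differences
between densities of the same class are now multiples of $D_R$. Hence
$\Vcal(\phi,\Eall)=k\,\Vcal(\phi,\Eava)$ for every measurable $\phi$, and the problem is
$(s,0)$-learnable under any feature space. Also
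$s(\Vcal(\beta^\top h,\Eava))=\frac m2\|\Rcal_\beta D\|_1$, so $\sigma_r>0$, and
\eqref{eq:sigm} still holds by (d) and (e). The proof of \eqref{eq:corr} applies with $H$
replaced by $0$. By \eqref{eq:loss}, every optimal classifier satisfies
$\err(f)\ge(1-1/k)c_0m/8\gtrsim(1-1/k)(\Lambda^\kappa\sigma_r)^\theta$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:random}}

\begin{proof}
Fix $f\in\mathcal M$. The summands of $nT_f$ are independent, lie in $[0,1]$ and have mean
$\sigma_r^r$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have
$\Ebb\,e^{-nT_f}\le e^{-n\sigma_r^r/2}$. By Markov's inequality, the bound
\[
\sigma_r^r\le2T_f+\frac{2\log(|\mathcal M|/\gamma)}n
\]
fails with probability at most $\gamma/|\mathcal M|$. Take a union bound over $\mathcal M$
and apply Theorem~\ref{thm:main}.
\end{proof}

\end{document}
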